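# HOW MANY LOOK-AHEAD STEPS HELP A TRUST-REGION METHOD AT A DEGENERATE MINIMIZER?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [10], Li gives a rejected SQP step a second chance: another step is computed from the rejected point with the same radius, and the two are judged together. The device is aimed at the Maratos effect, but it stays active when there are no constraints. We ask what it achieves there, and whether $p$ steps achieve more than two. We use exact Hessians and exactly solved subproblems, near a singular minimizer at which the objective grows with exact order $q$ along its valley.

The answer depends on an index $J$ computed from the second and third derivatives at the minimizer. Suppose that the index exists, and let $Q=2^{\min\{p,J\}+1}$. With a simple rule for the initial radii, local convergence is linear if $q\le Q$, and the objective error is $O(k^{-q(Q-1)/(q-Q)})$ if $q>Q$. In the second case there is an open set of starting points from which no choice of sufficiently small radii gives a better order. For Hessians of corank one, the index exists for almost all third derivatives, and two steps always attain the upper bounds with $Q=8$. In two variables, further steps leave $Q$ at 8 if the cubic Taylor term has three distinct real linear factors, while each of them doubles $Q$ if that term has a nonreal factor.

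*Mathematics subject classification:* 65K05, 90C30, 90C55.

*Key words:* Trust-region method, SQP-filter method, Two-step criterion, Watchdog technique, Singular Hessian, Rate of convergence.

## 1. Introduction

We study how the acceptance test of a trust-region method affects its local rate on the problem

$$\min_{z\in\mathbb R^n} f(z), \tag{1.1}$$

where $f$ is infinitely differentiable. Each step is a global solution of a subproblem $QP(z,\rho)$,

$$\min\ \Psi(d)=\nabla f(z)^Td+\tfrac12d^T\nabla^2f(z)d\qquad\text{s.t.}\quad \|d\|\le\rho . \tag{1.2}$$

Here $\|\cdot\|$ is any fixed norm, for example the $\ell_\infty$ norm, while $|\cdot|$ denotes the Euclidean norm. We write $\Delta\Psi(z,\rho)=-\min\Psi$ for the predicted reduction. Iterates are denoted by $z^{(k)}$, and $f^{(k)}=f(z^{(k)})$.

Li [10] modifies the filter method of Fletcher and Leyffer [6] by letting the acceptance test depend on the size of the constraint violation. When the violation is small he uses a *two-step criterion*, a form of the watchdog technique [2]. His first experiments concern problems with at most simple bounds. On these the violation is always zero, so the criterion is always in force, although there is no curved constraint to cause the Maratos effect. This suggests two questions. Can the second step improve the rate of convergence on such a problem? If it can, is there a reason to stop at two?

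At a minimizer with positive definite Hessian the Newton step is accepted anyway, so the questions concern singular minimizers. Watchdog and nonmonotone tests have long been used without constraints to follow curved valleys [8, 12], and Jarre [9] showed how expensive monotone descent can be in such a valley. Brooks [1] adds higher-order corrections to the step and measures the gain numerically. Griewank and Osborne [7] showed that the pure Newton iteration can behave erratically at irregular singularities, the type which arises in minimization.

As for rates at singular minimizers, trust-region methods can converge superlinearly under the Polyak–Łojasiewicz condition [11], which implies quadratic growth. For growth of order $q\ge4$, Zhou, Wang and Liang [13] prove the bound $O(k^{-2q/(q-3)})$ on the objective error of cubic regularization. Closest to our setting is the work of Davis, Drusvyatskiy and Jiang [4]. They obtain nearly linear convergence by interlacing many short gradient steps with long Polyak steps, which use the optimal value and are taken without an acceptance test. We borrow their description of the valley and their idea of alternating short and long steps. We know of no published result that determines the rate as a function of the look-ahead depth.

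In this paper we determine that rate at minimizers of exact order $q$ (Definition 3.1) which have an index $J$ (Definition 3.2). Each step up to the $J$-th doubles the largest order $q$ for which convergence is linear, and later steps leave the worst-case rate unchanged. The upper bounds use a particular rule for the initial radii. The lower bounds hold for all sufficiently small radii, from an open set of starting points. In particular, with that rule Li's two steps give linear convergence at every minimizer of corank one and order at most 8, and no fixed number of steps with a common radius can raise the number 8.

Section 2 recalls the two-step criterion, and Section 3 introduces the index. The algorithm and the convergence theorems are in Section 4. In Section 5 we compute the index and compare the resulting rates.

## 2. Li's Two-Step Criterion

Suppose that the method of [10] rejects a trial point whose constraint violation is small. It then solves one more subproblem at that point, without changing the radius. Only if the second point is also rejected does it return to the current iterate and halve the radius.

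For problem (1.1) no pair is ever added to the filter, and only the test of sufficient reduction remains. The description in [10] leaves open which predicted reduction is used for the second point. We use that of the first step, as is usual for watchdog methods, and we allow any fixed number $p$ of steps.

**Definition 2.1.** *A chain of radius $\rho$ is a sequence $z_0,z_1,\dots,z_\nu$ with $\nu\le p$, in which $z_{i+1}-z_i$ solves $QP(z_i,\rho)$. Given $\sigma\in(0,1)$, the point $z_i$ is acceptable if*

$$f(z_0)-f(z_i)\ge\sigma\,\Delta\Psi(z_0,\rho). \tag{2.1}$$

Li's criterion is the case $p=2$. The case $p=1$ is the ordinary monotone test, which we include for comparison. We use the exact Hessian, as in [6], whereas the implementation in [10] uses BFGS matrices.

We need two standard estimates (see [3]). For $z$ and $d$ in bounded sets, the Cauchy step and Taylor's theorem give constants $c,C>0$ such that

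$$\Delta\Psi(z,\rho)\ge c|\nabla f(z)|\min\{|\nabla f(z)|,\rho\}, \tag{2.2}$$

$$|f(z+d)-f(z)-\Psi(d)|\le C|d|^3. \tag{2.3}$$

## 3. The Main Idea

Let $0$ be a local minimizer with $f(0)=0$, and let $\nabla^2f(0)$ have a kernel of dimension $m$, where $1\le m<n$. A linear change of variables only changes the norm in (1.2). We may therefore write $z=(x,y)\in\mathbb R^m\times\mathbb R^{n-m}$ and suppose that

$$\nabla^2f(0)=\operatorname{diag}(0,I).$$

Near $0$ the equation $\nabla_yf=0$ defines a smooth manifold $y=\varphi(x)$ with $\varphi(0)=0$ and $\varphi'(0)=0$. We call it the *valley*; it is the Morse ravine of [4]. Put

$$v(x)=f(x,\varphi(x)),\qquad r=y-\varphi(x).$$

**Definition 3.1.** *The minimizer has corank $m$ and order $q$ if $v(x)=V(x)+O(|x|^{q+1})$, where $V$ is a homogeneous polynomial of degree $q$ which is positive for $x\neq0$.*

The order is even and at least 4. If $f$ is analytic and $m=1$, every strict local minimizer has an order.

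Let $T=\nabla^3f(0)$, regarded as a symmetric trilinear form. The vector $T[d,d]$ has blocks $T_x[d,d]$ and $T_y[d,d]$. In the arguments of $T$ we identify $t\in\mathbb R^m$ with $(t,0)$ and $r\in\mathbb R^{n-m}$ with $(0,r)$. Define a vector $u_1(t)$ and a symmetric $m\times m$ matrix $K(r)$ by

$$u_1(t)=\tfrac12T_y[t,t],\qquad t^TK(r)t=T[t,t,r]=2r^Tu_1(t). \tag{3.1}$$

When $K(r)$ is nonsingular, let

$$d(r)=\Big(\tfrac12K(r)^{-1}T_x[r,r],\ -r\Big),\qquad R(r)=\tfrac12T_y[d(r),d(r)]. \tag{3.2}$$

For $a\in\mathbb R^m$ put $u_{i+1}(a)=R(u_i(a))$, as long as this is defined. The map $R$ is homogeneous of degree 2, so $u_i$ is homogeneous of degree $2^i$.

These objects have the following meaning, which Section 4 makes precise.

(1) A step $a$ along the tangent of the valley misses the valley by about $u_1(a)$.

(2) At a point with offset $r$, the curvature of the model along the valley is about $K(r)$. If this matrix is positive definite, the next step is a short Newton step, and it reduces the offset to about $R(r)$.

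(3) If $K(r)$ has a negative eigenvalue, the next step goes to the boundary of the trust region, and the accuracy gained so far is lost.

**Definition 3.2.** *The tensor $T$ is $j$-positive if $K(u_i(a))$ is positive definite for all $a\ne0$ and $1\le i<j$. It has index $J<\infty$ if it is $J$-positive and $K(u_J(a))$ has a negative eigenvalue for every $a\ne0$. It has index $\infty$ if it is $j$-positive for every $j$.*

Every $T$ is 1-positive, but not every $T$ has an index.

Linear convergence requires steps with $|a|$ comparable to $|x|$, and these gain about $|x|^q$. After $j$ useful steps, the remaining offset costs about $|u_j(a)|^2$, which is of order $|x|^{2^{j+1}}$. This suggests the threshold $q\le2^{j+1}$.

**Example 3.1.** Let $n=2$, let $q\ge4$ be even, and let

$$f_\pm(x,y)=\frac{x^q}{q}+\frac{r^2}{2}\pm\frac{r^3}{3},\qquad r=y+\frac{x^2}{2}.$$

Here $u_1(a)=a^2/2$, $K(r)=r$ and $R(r)=\pm r^2$. The two functions have the same valley, and their derivatives up to second order agree on it. However, $f_+$ has index $\infty$ and $f_-$ has index 2. For $q=10$, Theorem 4.12 shows that three steps give linear convergence on $f_+$. On $f_-$ the exact worst-case rate is $k^{-35}$ for every $p\ge2$.

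## 4. The Algorithm and Its Rates of Convergence

### 4.1 The algorithm

**Algorithm 4.1.** *(Trust-region method with the $p$-step criterion)*

**Step 0.** Choose $z^{(0)}$, an integer $p\ge1$, $\sigma\in(0,1)$ and $\bar\rho>0$. Set $k:=0$.

**Step 1.** If $\nabla f(z^{(k)})=0$, stop. Otherwise choose an initial radius $\rho\in(0,\bar\rho]$.

**Step 2.** Starting at $z_0=z^{(k)}$, compute successively the points $z_1,\dots,z_p$ of a chain of radius $\rho$. As soon as some $z_i$ is acceptable, set $z^{(k+1)}=z_i$ and $k:=k+1$, and go to Step 1.

**Step 3.** Set $\rho:=\rho/2$ and go to Step 2.

If a subproblem has several solutions, any of them may be taken. For the upper bounds we choose the initial radius as

$$\rho=\begin{cases}\min\{\bar\rho,\ \zeta(|\nabla f(z^{(k)})|)\},&k\text{ even},\\ \bar\rho,&k\text{ odd},\end{cases}\qquad \zeta(s)=s(1+|\ln s|), \tag{4.1}$$

with $\zeta(0)=0$. The odd iterations reset the radius as in [10]. The even iterations tie it to the gradient, in the spirit of [5], and serve to return to the valley. Example 5.3 shows that they cannot simply be omitted.

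**Lemma 4.2.** *The inner loop of Algorithm 4.1 is finite. Suppose that (4.1) is used and the iterates are bounded. Then, for some $c>0$,*

$$f^{(k)}-f^{(k+1)}\ge c|\nabla f(z^{(k)})|^2. \tag{4.2}$$

*Moreover, iteration $k$ halves the radius $O(1+|\ln|\nabla f(z^{(k)})||)$ times, and an even iteration with a sufficiently small gradient accepts its first trial point.*

*Proof.* By (2.2) and (2.3), there is $c'>0$ such that $z_1$ is acceptable whenever $\rho\le c'|\nabla f|^{2/3}$. This proves finiteness and bounds the number of halvings. Under (4.1) the final radius is therefore at least a constant multiple of $|\nabla f|$, and (4.2) follows from (2.1) and (2.2). The last assertion holds because $\zeta(s)=o(s^{2/3})$ as $s\to0$. ∎

### 4.2 Upper bounds

**Assumption 4.3.** *The origin is a local minimizer of corank $m$ and order $q$, with $1\le m<n$, and it is normalized as in Section 3.*

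Below, $c$ and $C$ denote positive constants which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. The symbol $o(\cdot)$ refers to the limit in which the points and radii under discussion tend to zero. We abbreviate

$$g=|x|^{q-1}.$$

Write $f=v(x)+G(x,r)$. Since $G(x,0)=0$ and $G_r(x,0)=0$, we have $G_x,G_{xx}=O(|r|^2)$. With $H=G_{rr}$ and $S=G_{rx}$, we also have

$$H=I+o(1),\qquad S=O(|r|),\qquad G_r=Hr+O(|r|^2).$$

Euler's identity for $V$ gives $|\nabla v|\asymp g$, and clearly $\nabla^2v=O(|x|^{q-2})$. Since $\nabla_yf=G_r$ and $\nabla_xf=\nabla v+G_x-\varphi'^TG_r$, we obtain near $0$

$$G\asymp|r|^2,\qquad f\asymp|x|^q+|r|^2,\qquad|\nabla f|\asymp g+|r|. \tag{4.3}$$

Now write a step as $d=(t,\varphi'(x)t+w)$, and put

$$E=\varphi(x+t)-\varphi(x)-\varphi'(x)t,\qquad e=w+H^{-1}(G_r+St).$$

The pair $(t,e)$ is an affine coordinate system for $d$, and

$$c|t|\le\|d\|\le C(|t|+|e|+|r|). \tag{4.4}$$

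The offset of the point $z+d$ is

$$r_+=r+w-E=e-E+O(|r|^2+|r||t|). \tag{4.5}$$

Expand $f(z+d)=v(x+t)+G(x+t,r+w-E)$ to second order in $(t,w)$ and complete the square. This gives

$$\Psi(d)=-\tfrac12G_r^TH^{-1}G_r+b^Tt+\tfrac12t^TBt+\tfrac12e^THe, \tag{4.6}$$

where

$$b=\nabla v+G_x-S^TH^{-1}G_r,\qquad B=\nabla^2v-G_r^T\varphi''(x)+G_{xx}-S^TH^{-1}S .$$

We identify the leading terms. Differentiating $\nabla_yf(x,\varphi(x))=0$ twice gives $\varphi''(0)[t,t]=-2u_1(t)$. Moreover, $G_{rr}(x,0)=\nabla^2_{yy}f(x,\varphi(x))$ and $\varphi'(0)=0$. Hence

$$G_x=\tfrac12T_x[r,r]+o(|r|^2),\qquad S^Tr=T_x[r,r]+o(|r|^2).$$

It follows that

$$\begin{aligned}-E&=u_1(t)+o(|t|^2),\\ b&=\nabla v-\tfrac12T_x[r,r]+o(|r|^2),\\ B&=\nabla^2v+K(r)+o(|r|).\end{aligned} \tag{4.7}$$

The next two lemmas describe a single step.

**Lemma 4.4.** *Let Assumption 4.3 hold and let $|r|=o(\rho)$. Then every solution of $QP(z,\rho)$ satisfies*

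$$t^T(b+Bt)\le0,\qquad|e|\le C(|b|+|Bt|). \tag{4.8}$$

*Consequently,*

$$|e|+|r_++E|\le C\big(g+|r|^2+(|x|^{q-2}+|r|)\,|t|\big). \tag{4.9}$$

*Proof.* Let $t'=0$ and $e'=-c_0\rho He/|He|$, with $e'=0$ if $e=0$. By (4.4), the step with coordinates $(t',e')$ is feasible for a small constant $c_0>0$. The trust region is convex, so the derivative of $\Psi$ at the solution in the direction $(t'-t,e'-e)$ is nonnegative. This says that

$$c_0\rho|He|+e^THe\le-t^T(b+Bt).$$

Since $|t|\le C\rho$, both parts of (4.8) follow. Then (4.9) follows from (4.5) and (4.7). ∎

**Lemma 4.5.** *Let Assumption 4.3 hold, let $|r|=o(\rho)$ and let $g=o(|r|^2)$. Suppose that $r/|r|$ stays in a compact set on which $K$ is positive definite. Then the solution of $QP(z,\rho)$ is the Newton step, and*

$$|d|=O(|r|),\qquad r_+=R(r)+o(|r|^2).$$

*Proof.* We have $|x|^{q-2}\le g^{1/2}=o(|r|)$. By (4.7), $B=K(r)+o(|r|)$ is positive definite with $B^{-1}=O(1/|r|)$, and $b=-\frac12T_x[r,r]+o(|r|^2)$.

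Thus (4.6) is strictly convex, with minimizer $t=-B^{-1}b$, $e=0$. For this step $w=-r+O(|r|^2)$, so $d=d(r)+o(|r|)$. In particular it is feasible.

For a Newton step, Taylor's theorem gives $\nabla f(z+d)=\frac12T[d,d]+o(|d|^2)$. The $y$-block of the left side is $(I+o(1))r_+$, which proves the formula for $r_+$. ∎

Next we consider a long step from a point very close to the valley.

**Lemma 4.6.** *Let Assumption 4.3 hold, let $x\ne0$ and let $r=O(g)$. Let $\delta$ be a fixed power of $|x|$ with $g^{1/3}\le\delta\le|x|$. There are $\varepsilon_0,\eta>0$ with the following property. Fix $\varepsilon_1\in(0,\varepsilon_0)$, let $x$ be sufficiently small, and let $\rho=\varepsilon\delta$ with $\varepsilon_1\le\varepsilon\le\varepsilon_0$. Then the first step of a chain of radius $\rho$ from $z$ satisfies*

$$\Delta\Psi(z,\rho)\ge cg\rho,\qquad|t|\asymp\rho,\qquad r_1=-E+O(g), \tag{4.10}$$

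*with constants independent of $\varepsilon$. Moreover, a point $z'$ passes the test (2.1) whenever*

$$g|x'-x_1|+|r'|^2\le\eta g\rho. \tag{4.11}$$

*Proof.* Since $g\le\delta^3$, we have $|r|=o(\rho)$, and $g^2\le\varepsilon g\rho$ for small $x$. Also $b=\nabla v+O(g^2)$ and $B=O(g/|x|)$, so $t^TBt=O(\varepsilon g\rho)$. By (4.9), both $e$ and $r_1+E$ are $O(g)$. Hence (4.6) gives

$$\Delta\Psi=-\nabla v^Tt+O(\varepsilon g\rho). \tag{4.12}$$

The step with $t'=-c_0\rho\nabla v/|\nabla v|$ and $e'=0$ is feasible for a small constant $c_0$. It reduces the model by at least $c_0\rho|\nabla v|-C\varepsilon g\rho$. For small $\varepsilon_0$ we obtain $\Delta\Psi\ge cg\rho$, and then (4.12) gives $|t|\ge c\rho$. This proves (4.10).

By Taylor's theorem and (4.12), $v(x)-v(x_1)=\Delta\Psi+O(\varepsilon g\rho)$. Since $G\ge0$ at $z$, condition (4.11) implies

$$f(z)-f(z')\ge\Delta\Psi-C(\varepsilon+\eta)g\rho .$$

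The right side is at least $\sigma\Delta\Psi$ when $\varepsilon_0$ and $\eta$ are small. ∎

The upper bounds hold for an integer $j$ with $1\le j\le p$ under either of the following conditions:

**(A)** $T$ is $j$-positive;

**(B)** $m=1$ and $j=2$.

Condition (B) places no restriction on $T$.

**Lemma 4.7.** *Let Assumption 4.3 and either (A) or (B) hold, with $j\le p$ and $2^j<q$. Put $Q=2^{j+1}$ and $\delta=\min\{|x|,g^{1/(Q-1)}\}$. If $x\neq0$ is small and $r=O(g)$, then an iteration that starts at $z$ with radius $\bar\rho$ reduces $f$ by at least $cg\delta$.*

*Proof.* Since $q$ is even, $q-1\ge2^j+1$. Also $Q-1\ge2^j+1$. Therefore

$$\delta^{Q-1}\le g\le\delta^{2^j+1}, \tag{4.13}$$

and Lemma 4.6 applies. We may decrease its constant $\varepsilon_0$.

It suffices to find, in the sequence $\bar\rho,\bar\rho/2,\dots$, a radius $\rho\in[\varepsilon_1\delta,\varepsilon_0\delta]$ for which Step 2 succeeds, with $\varepsilon_1>0$ fixed. The inner loop then stops at this radius or at a larger one. Since $\Delta\Psi$ is nondecreasing in the radius, (2.1) and (4.10) give the result. Let $\rho=\varepsilon\delta$ be the member of the sequence with $\varepsilon_0/2<\varepsilon\le\varepsilon_0$.

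*Case (A).* By (4.7) and (4.10), $r_1=u_1(t)+o(\rho^2)$ with $|t|\asymp\rho$. Suppose that $i<j$, that $r_i=u_i(t)+o(\rho^{2^i})$, and that $x_i-x_1=O(\rho^2)$. By $j$-positivity and compactness of the unit sphere, $|r_i|\asymp\rho^{2^i}$. By (4.13),

$$|x_i|^{q-1}=O(g)=o(|r_i|^2).$$

Lemma 4.5 therefore gives $r_{i+1}=u_{i+1}(t)+o(\rho^{2^{i+1}})$ and $x_{i+1}-x_i=O(\rho^2)$. By induction and (4.13),

$$g|x_j-x_1|+|r_j|^2\le C(g\rho^2+\rho^Q)\le C(\rho+\varepsilon^{Q-1})g\rho .$$

For small $\varepsilon_0$, the point $z_j$ satisfies (4.11).

*Case (B).* Here $Q=8$. If all derivatives of $\varphi$ vanish at $0$, then $E=O(g)$, so $r_1=O(g)$ and $z_1$ satisfies (4.11).

Otherwise $\varphi''(x)=x^\mu\xi+O(|x|^{\mu+1})$ for an integer $\mu\ge0$ and a vector $\xi\ne0$. The following estimates hold for any radius covered by Lemma 4.6. Put

$$\ell=|x|^\mu,\qquad\lambda=\ell^2\rho^3/g.$$

Within distance $C\rho$ of $x$ we have $\varphi''=x^\mu\xi+O(\varepsilon\ell)+o(\ell)$. For small $\varepsilon_0$ this implies

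$$|E|\asymp\ell\rho^2,\qquad\varphi''(x_1)^TE\ge c\ell^2\rho^2.$$

In particular $|r_1|^2\le C(\lambda g\rho+g^2)$. Hence there is a constant $\lambda_0>0$ such that $z_1$ satisfies (4.11) whenever $\lambda\le\lambda_0$.

Suppose now that $\lambda\ge1$. Then $g=o(\ell\rho^2)$, so at $z_1$ both $r_1$ and $G_r$ equal $-E+o(\ell\rho^2)$. Since $m=1$, we have $v''\ge0$ near $0$. The coefficients of the model at $z_1$ therefore satisfy

$$B_1\ge c\ell^2\rho^2,\qquad|b_1|\le C(g+\ell^2\rho^4).$$

By (4.8), the second step has $B_1|t_1|\le|b_1|$ and $e_1=O(|b_1|)$. Thus $|t_1|\le C(\rho/\lambda+\rho^2)$. Formula (4.5) gives

$$|r_2|\le C\big(|b_1|+\ell t_1^2+|r_1|^2+|r_1||t_1|\big)\le C\big(g+\rho^4+\ell\rho^2/\lambda\big).$$

Since $\rho^7\le\varepsilon^7g$, we obtain

$$g|t_1|+|r_2|^2\le C\big(\lambda^{-1}+\varepsilon^7+o(1)\big)g\rho .$$

So, for small $\varepsilon_0$, there is a constant $\lambda_1\ge1$ such that $z_2$ satisfies (4.11) whenever $\lambda\ge\lambda_1$.

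Finally, fix an integer $N\ge0$ with $8^N\ge\lambda_1/\lambda_0$. Halving the radius divides $\lambda$ by 8. Hence either $\lambda\ge\lambda_1$ at the radius $\rho$ chosen above, or $\lambda\le\lambda_0$ at the radius $2^{-N}\rho$. The claim follows with $\varepsilon_1=2^{-N-1}\varepsilon_0$. ∎

**Theorem 4.8.** *Let Assumption 4.3 and either (A) or (B) hold, with $j\le p$, and put $Q=2^{j+1}$. Suppose that Algorithm 4.1 with the rule (4.1) generates an infinite sequence converging to $0$.*

*(1) If $q\le Q$, then $f^{(k)}$ and $z^{(k)}$ converge R-linearly.*

*(2) If $q>Q$, then $f^{(k)}=O\big(k^{-q(Q-1)/(q-Q)}\big)$.*

*Proof.* If $2^j\ge q$, replace $j$ by the largest $j'$ with $2^{j'}<q$. Then $q\le2^{j'+1}$, and (A) holds for $j'$; in case (B) this is because $j'=1$. We may thus assume that $2^j<q$.

With $\delta$ as in Lemma 4.7,

$$g\delta=|x|^{q(1+\omega)},\qquad\omega=\max\Big\{0,\frac{q-Q}{q(Q-1)}\Big\}.$$

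By (4.3), $f^{1+\omega}\le C(g\delta+|r|^2)$ near $0$. We claim that for all large even $k$,

$$f^{(k+2)}\le f^{(k)}-c\,(f^{(k)})^{1+\omega}. \tag{4.14}$$

If $|r|^2\ge g\delta$ at $z^{(k)}$, this follows from (4.2) and (4.3).

Otherwise $|\nabla f|\le C(g\delta)^{1/2}$. By Lemma 4.2, iteration $k$ accepts a single step of radius $\rho=\zeta(|\nabla f|)$. This radius satisfies

$$|r|=o(\rho),\qquad\rho^2\le Cg\delta\ln^2(g\delta)=o(g).$$

Hence $|t|=o(|x|)$ and $E=o(g)$, and (4.9) gives $r_+=O(g)$. Lemma 4.7 now applies at $z^{(k+1)}$, where $g\delta$ has changed only by a factor $1+o(1)$. This proves (4.14).

If $\omega=0$, then (4.14), monotonicity of $f^{(k)}$ and (4.3) give (1). If $\omega>0$, then (4.14) implies $(f^{(k+2)})^{-\omega}\ge(f^{(k)})^{-\omega}+c\omega$, which gives (2). ∎

The conditions on $T$ arise because all steps of a chain have the same radius. The next theorem shows that they disappear if the later steps are kept short, as they are in [4].

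**Theorem 4.9.** *Let Assumption 4.3 hold with $q<2^{p+1}$. Use the rule (4.1), and modify Step 2 so that the step from $z_i$, for $i\ge1$, has radius $\min\{\bar\rho,\zeta(|\nabla f(z_i)|)\}$. Then every infinite sequence of iterates converging to $0$ does so R-linearly, whatever $T$ is.*

*Proof.* Lemma 4.2 is unaffected. By the proof of Theorem 4.8, it suffices to establish the conclusion of Lemma 4.7 with $\delta=|x|$.

Choose $\rho\asymp|x|$ as in the proof of that lemma, and put $s_i=|\nabla f(z_i)|$ and $L=|\ln|x||$. Then $|x_1|\asymp|x|$ and $s_1=O(|x|^2)$. As long as $|x_i|\asymp|x|$ and $s_i=O(|x|^2)$, we have $s_i\ge cg$. The next radius is then $O(s_iL)$, and (4.3) and (4.9) give $s_{i+1}=O(g+s_i^2L^2)$. By induction,

$$s_i=O\big(g+|x|^{2^i}L^{2^i-2}\big),\qquad x_i-x_1=O(|x|^2L).$$

Since $q<2^{p+1}$, we obtain $g|x_p-x_1|+|r_p|^2=o(|x|^q)$. Thus $z_p$ satisfies (4.11). ∎

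### 4.3 Lower bounds and the main theorem

We return to chains with a common radius, and now allow arbitrary initial radii. In this subsection $T$ has index $J$, and

$$j=\min\{p,J\},\qquad Q=2^{j+1}.$$

Thus $T$ is $j$-positive, and $|u_i(a)|\asymp|a|^{2^i}$ for $i\le j$. When $q>Q$ we put

$$\delta(x)=|x|^{(q-1)/(Q-1)},$$

so that $g=\delta^{Q-1}$ and $\delta=o(|x|)$.

The next lemma says that a chain which travels far cannot end very close to the valley.

**Lemma 4.10.** *Let Assumption 4.3 hold, let $T$ have index $J$, and let $q>Q$. Let $x_0\ne0$ and $\rho$ be sufficiently small, put $\delta=\delta(x_0)$, and suppose that $|r_0|\le\delta^{3/2}$. Then every chain $z_0,\dots,z_\nu$ of radius $\rho$ satisfies*

$$|x_\nu-x_0|\le C\big(\delta+|r_\nu|^{2/Q}\big). \tag{4.15}$$

*Proof.* If every step has $|t|<\delta$, then $|x_\nu-x_0|\le p\delta$. So assume that some step has $|t|\ge\delta$. Then $\rho\ge c\delta$.

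We first record a bound that will be used at every point of the chain. If $c\delta\le s\le C\rho$ and $|x-x_0|\le Cs$, then

$$|x|^{q-1}=O(s^{Q-1}),\qquad|x|^{q-2}=o(s^{Q-2}). \tag{4.16}$$

Indeed, $|x_0|^{q-1}=\delta^{Q-1}$, $|x_0|^{q-2}=o(\delta^{Q-2})$ and $q>Q$.

Consider the steps before the first one with $|t|\ge\delta$. For each of them, (4.9) and (4.16) with $s=\delta$ show that $|r|\le\delta^{3/2}$ implies $r_+=O(\delta^2)$. So the bound $|r|\le\delta^{3/2}$ persists. At the first step with $|t|\ge\delta$, the same estimates with $s=|t|$, together with (4.7), give

$$r_+=u_1(t)+o(|t|^2).$$

Say that a point of the chain has *type $i$*, where $1\le i\le j$, if for some vector $a$

$$c\delta\le|a|\le C\rho,\qquad|x-x_0|\le C|a|,\qquad r=u_i(a)+o(|a|^{2^i}).$$

We have just found a point of type 1. We show that every later point also has a type. There are at most $p$ steps, so the constants and error terms remain uniform.

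*A step from a point of type $i<j$.* Here $|r|=O(\rho^2)$ and $|r|^2\ge c|a|^{Q/2}$. By (4.16), $|x|^{q-1}=o(|r|^2)$. Lemma 4.5 shows that the next point has type $i+1$, with the same $a$.

*A step from a point of type $j$.* At least $j$ steps have already been taken, so this case occurs only if $p>j$. Then $j=J$. Since $Q-2\ge Q/2=2^j$, formulas (4.7) and (4.16) give

$$B=K(u_J(a))+o(|a|^{2^J}).$$

By the definition of the index and compactness of the unit sphere, $B$ has a negative eigenvalue. The model therefore has no interior minimizer, and $\|d\|=\rho$.

We have $|r|=O(\rho^2)$, so (4.9) and (4.16) give $|e|+|r_++E|=O(\rho^3)$. Then (4.4) forces $|t|\ge c\rho$, and consequently $r_+=u_1(t)+o(|t|^2)$. The total displacement of the chain is at most $Cp\rho\le C|t|$. Hence the next point has type 1, with $a=t$.

In particular $z_\nu$ has a type. For its vector $a$ we have $|r_\nu|\ge c|a|^{Q/2}$ and $|x_\nu-x_0|\le C|a|$, which proves (4.15). ∎

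**Theorem 4.11.** *Let Assumption 4.3 hold, let $T$ have index $J$, and let $q>Q$. There are a neighborhood $U$ of $0$ and constants $M,\bar f,\rho_0>0$ with the following property. If $\bar\rho\le\rho_0$ and $z^{(0)}$ lies in*

$$W=\{z\in U:\ x\ne0,\ \ f(z)\le\bar f,\ \ G(x,r)\le M\delta(x)^Q\},$$

*then Algorithm 4.1 does not stop, and for every choice of initial radii*

$$f^{(k)}\ge c\,(k+1)^{-q(Q-1)/(q-Q)}\qquad(k\ge0), \tag{4.17}$$

*where $c>0$ may depend on $z^{(0)}$. The interior of $W$ contains all nonzero points of the valley near $0$.*

*Proof.* Let $U$ be a ball on which (4.3) holds. We choose $M$ large, and then $\bar f$ and $\rho_0$ small. Points of $W$ are then close to $0$, and chains from them stay in $U$. We first prove that $W$ is invariant. In this part of the proof, the constants $c$ and $C$ do not depend on $M$.

Let $z\in W$, and let the next iterate $z_+$ be accepted with radius $\rho$. Put $D=|x_+-x|$ and $\delta=\delta(x)$, and let $G$ and $G_+$ be the values of $G$ at the two points.

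Since $\delta^Q=o(|x|^q)$, we have $f(z_+)\le f(z)\le C|x|^q$. Hence $|x_+|\le C|x|$ and $|v(x_+)-v(x)|\le CgD$. Also $|r|\le C\sqrt M\,\delta^{Q/2}\le\delta^{3/2}$. The test (2.1) and Lemma 4.10 therefore give

$$G_+\le G-\sigma\Delta\Psi+CgD,\qquad D\le C\big(\delta+G_+^{1/Q}\big). \tag{4.18}$$

For $s=G_+/\delta^Q$ these inequalities imply $s\le M+C(1+s^{1/Q})$. If $M$ is large, it follows that $s\le2M$. Thus

$$D\le CM^{1/Q}\delta=o(|x|). \tag{4.19}$$

In particular $x_+\ne0$, and

$$M\delta(x_+)^Q\ge M\delta^Q-CM\delta^QD/|x|\ge M\delta^Q-gD.$$

By (4.18), the inclusion $z_+\in W$ will follow from an inequality of the form

$$G-\sigma\Delta\Psi+C_1gD\le M\delta^Q, \tag{4.20}$$

where $C_1$ is independent of $M$. Note that $C_1gD\le CM^{1/Q}\delta^Q$ by (4.19). There are three cases.

(1) If $G\le M\delta^Q/2$, then (4.20) holds for large $M$.

(2) If $G>M\delta^Q/2$ and $\rho\ge|r|$, then (2.2) and (4.3) give $\Delta\Psi\ge c|r|^2\ge cM\delta^Q$. Thus $\sigma\Delta\Psi\ge C_1gD$ for large $M$, and (4.20) holds.

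(3) If $G>M\delta^Q/2$ and $\rho<|r|$, then $\Delta\Psi\ge c|r|\rho$ and $D\le C\rho$. Moreover, $g=\delta^{Q-1}=o(\delta^{Q/2})=o(|r|)$. Again $\sigma\Delta\Psi\ge C_1gD$, and (4.20) holds.

So all iterates lie in $W$, where the gradient does not vanish. Put $\kappa=(q-Q)/(Q-1)$. With $M$ now fixed, (4.19) reads

$$|x^{(k+1)}-x^{(k)}|\le C|x^{(k)}|^{1+\kappa}.$$

It follows that $|x^{(k+1)}|^{-\kappa}\le|x^{(k)}|^{-\kappa}+C$, and so $|x^{(k)}|\ge c(k+1)^{-1/\kappa}$. Now (4.3) gives (4.17). The last assertion is clear from the definition of $W$. ∎

We can now state the main theorem.

**Theorem 4.12.** *Let Assumption 4.3 hold, let $T$ have index $J$, and put $Q=2^{\min\{p,J\}+1}$. Let $\bar\rho$ be sufficiently small. Then Algorithm 4.1 with the rule (4.1), started sufficiently close to $0$, either stops at $0$ or converges to $0$. Moreover:*

*(1) If $q\le Q$, the convergence is R-linear.*

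*(2) If $q>Q$, then $f^{(k)}=O(k^{-q(Q-1)/(q-Q)})$. This order is exact for all starting points in an open set whose closure contains $0$. From those points, no other choice of initial radii in $(0,\bar\rho]$ improves it.*

*Proof.* Let (4.3) hold for $|z|\le2\tau$, and let $\bar\rho$ be so small that every chain moves less than $\tau$. Suppose that $|z^{(0)}|<\tau$ and that $f^{(0)}$ is below the minimum of $f$ on $\tau\le|z|\le2\tau$. Since $f^{(k)}$ decreases, all iterates satisfy $|z^{(k)}|<\tau$. By (4.2) and (4.3), they reach $0$ or converge to it. The rates follow from Theorem 4.8 with $j=\min\{p,J\}$ and from Theorem 4.11. ∎

The separation persists when rejected trials are counted. In case (1), Lemma 4.2 and (4.3) show that $O(\ln^2(1/\epsilon))$ subproblems suffice to reach $f\le\epsilon$. In case (2), even the accepted iterations from those starting points number at least $c\,\epsilon^{-(q-Q)/(q(Q-1))}$ for small $\epsilon$.

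## 5. Examples and Comparison

### 5.1 Values of the index

At a minimizer, $T[t,t,t]=0$ for all $t\in\mathbb R^m$. Conversely, every $T$ with this property occurs with every even order $q\ge4$. It suffices to take the polynomial

$$f=|x|^q+\tfrac12|r|^2+\tfrac12T[x,r,r]+\tfrac16T[r,r,r],\qquad r=y+u_1(x).$$

So the index and the order can be prescribed independently.

**Proposition 5.1.** *Let $m=1$.*

*(1) If the index exists, it is at least 2.*

*(2) Let $n=2$. If the cubic Taylor term of $f$ has three pairwise nonproportional real linear factors, then $J=2$. If it has a pair of nonreal conjugate linear factors, then $J=\infty$.*

*(3) For every $n\ge2$, Lebesgue-almost every $T$ that vanishes on $\mathbb R\times\{0\}$ has an index.*

*Proof.* It is enough to consider $a=1$. By (3.1), $K(u_1)=2|u_1|^2\ge0$, which proves (1).

For (2), write the cubic term as

$$\tfrac16\,y\,(3\alpha x^2+3\beta xy+\gamma y^2).$$

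The quadratic factor has discriminant $3(3\beta^2-4\alpha\gamma)$. In both cases of (2) we have $\alpha\neq0$, so $K(u_1)=\alpha^2/2>0$. From (3.1) and (3.2),

$$K(r)=\alpha r,\qquad d(r)=\Big(\frac{\beta r}{2\alpha},-r\Big),\qquad K(R(r))=\frac{4\alpha\gamma-3\beta^2}{8}\,r^2 .$$

If the discriminant is positive, then $K(u_2)<0$. If it is negative, then $K(u_i)>0$ for all $i$.

For (3), each $K(u_i)$ is a rational function of the entries of $T$. None of these functions vanishes identically, as is shown by $f_+$ from Example 3.1 with squares of further variables added. Outside the union of their zero sets, which is a null set, every $K(u_i)$ is defined and nonzero, so the index exists. ∎

**Example 5.1.** Every finite index $J\ge2$ occurs with $m=1$ and $n=3$. Take the cubic term

$$x^2(y_1+sy_2)+\frac13y_1^3-\frac{2}{3s}y_2^3,\qquad s>0,\quad s^2=2^{\,2-2^{J-1}} .$$

Then $u_1=(1,s)$, $K(r)=2(r_1+sr_2)$ and $R(r)=(r_1^2,-2r_2^2/s)$. For $i\ge2$,

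$$u_i=\Big(1,\,-\frac s2\,2^{2^{i-1}}\Big),\qquad K(u_i)=2-s^2\,2^{2^{i-1}}.$$

Thus $K(u_i)>0$ for $i<J$, and $K(u_J)=-2$.

**Example 5.2.** In corank two, even the second step may fail to improve the rate. Identify $\mathbb R^4$ with $\mathbb C^2$, and let

$$f=|x|^q+\tfrac12|y+x^2|^2.$$

Then $u_1(a)=a^2$, and the form $t^TK(r)t=2\operatorname{Re}(\bar rt^2)$ is indefinite for every $r\ne0$. So $J=1$. For even $q\ge6$, the exact rate in Theorem 4.12 is $k^{-3q/(q-4)}$ for every $p$.

### 5.2 The role of the initial radius

**Example 5.3.** Theorem 4.8 fails if every iteration starts with the radius $\bar\rho$. Let $f=x^q/q+r^2/2$, with $r=y+x^2/2$ and $q\in\{6,8\}$. For $x,r>0$ the model is strictly convex, and the Newton step has

$$t=-\frac{g}{(q-1)x^{q-2}+r},\qquad r_+=\frac{t^2}{2}.$$

Put $\theta=2r^3/g^2$. As $x\to0$, uniformly for $\theta$ near 1, we have $|t|\asymp g^{1/3}=o(x)$ and

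$$\theta_+=\theta^{-2}+o(1),\qquad \frac{f(z)-f(z+d)}{\Delta\Psi}=\frac{\theta+4-\theta^{-1}}{\theta+2}+o(1).$$

The fraction on the right equals $4/3$ at $\theta=1$. Fix a small interval $I=[1-\eta,1+\eta]$ and then a small $x^{(0)}>0$. While $\theta\in I$, the Newton step is feasible and is accepted at once.

Each endpoint of $I$ is mapped beyond the opposite endpoint. By the intermediate value theorem, there are nested compact intervals $I_k\subset I$ such that $\theta^{(0)}\mapsto\theta^{(k)}$ maps $I_k$ onto $I$. A point of their intersection gives a run in which $x^{(k)}\to0$ and $x^{(k+1)}/x^{(k)}\to1$. This run is sublinear for every $p$, because no trial point is ever rejected.

### 5.3 Comparison of the rates

Table 5.1 lists the decay of $f^{(k)}$ in two variables, for the two kinds of cubic term in Proposition 5.1(2). The first row is the upper bound of [13]. The other rows come from Theorem 4.12, and their powers of $k$ are exact in the sense of that theorem.

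**Table 5.1**

| Method | $q=6$ | $q=8$ | $q=10$ | $q=16$ | $q=18$ |
|---|---|---|---|---|---|
| Cubic regularization [13] | $k^{-4}$ | $k^{-16/5}$ | $k^{-20/7}$ | $k^{-32/13}$ | $k^{-12/5}$ |
| $p=1$ | $k^{-9}$ | $k^{-6}$ | $k^{-5}$ | $k^{-4}$ | $k^{-27/7}$ |
| $p=2$ | linear | linear | $k^{-35}$ | $k^{-14}$ | $k^{-63/5}$ |
| Any $p\ge3$, three real factors | linear | linear | $k^{-35}$ | $k^{-14}$ | $k^{-63/5}$ |
| $p=3$, nonreal factors | linear | linear | linear | linear | $k^{-135}$ |

In conclusion, the two-step criterion is useful even without constraints. With exact Hessians and the rule (4.1), it gives linear convergence at every minimizer of corank one and order at most 8. Over the class of all corank-one minimizers of a given order, no larger fixed number of steps with a common radius has a better worst-case rate. At an individual minimizer with index $J$, exactly the first $J$ steps raise the threshold.

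Two cases are not settled here. If $T$ has no index, for instance because the definiteness of $K(u_i(a))$ depends on the direction $a$, we have only upper bounds. We have also proved nothing for the BFGS matrices used in the experiments of [10].
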